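\documentclass[final,5p,times,twocolumn]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\biboptions{compress}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{frontmatter}

\title{On the exact threshold for global stabilization\\ of an inverted pendulum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a pendulum controlled by the horizontal acceleration of its pivot. Polekhin proved that if a Lipschitz feedback admits a Lyapunov function in a fixed neighborhood of the upright position, then some solution never falls and stays away from this position. We find the exact form of this obstruction. Let $R(t)$ be the radius of the largest ball around the upright state from which all solutions starting at time $t$ exist forever and never fall. For every locally bounded Borel feedback there is a Filippov solution that never falls and, on its interval of existence, is at distance at least $R(t)$ from the upright state. Hence global stabilization requires $R(t)\to0$. Conversely, let $r(t)$ be any sufficiently small positive function that tends to zero, however slowly. We construct a bounded smooth time-dependent feedback with $R\geqslant r$ for which the upright position is Lyapunov stable and attracts every solution on the phase cylinder. The stability and the attraction are not uniform. The obstruction, but not its converse, is also proved for the spherical pendulum and the pendulum on a cart.
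\end{abstract}

\end{frontmatter}

\section{Introduction}

A feedback that holds a pendulum upright protects some set of states from falling. The boundary of this set is what obstructs global stabilization. It is therefore natural to ask how large the protected set can be if every motion is to approach the vertical.

Energy-based and other continuous feedback laws can bring the pendulum to the upright position from almost all initial states \cite{AF,An}. The exceptional states have a topological origin. An autonomous system on a vector bundle over a closed manifold has no globally asymptotically stable equilibrium \cite{BB}. The same is true for time-dependent systems if the asymptotic stability is uniform \cite{BPM}. For differential inclusions see \cite{MT}, and for a survey see \cite{JM}.

Polekhin \cite{P18} found an obstruction that acts within the positions above the horizontal. Suppose that the control is locally Lipschitz in the state, with any dependence on time that is continuous, and that there is a strict Lyapunov function in a fixed neighborhood of the equilibrium. Then some solution never becomes horizontal and never enters a certain neighborhood of the equilibrium \cite[Theorem 2.1]{P18}. He later extended this result to more general systems \cite{P21}. The last section of \cite{P18} singles out the Lyapunov function as the most restrictive hypothesis and observes that a fixed capturing neighborhood is enough. To our knowledge, the published obstructions of this kind all assume stability or capture that is uniform in time.

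Two questions remain. How far can this hypothesis be weakened? Is some hypothesis of this kind needed at all, or does every continuous feedback leave an exceptional solution? We answer both for the simple pendulum.

Call a state \emph{safe} at time $t$ if all solutions starting there at time $t$ exist forever and stay above the horizontal. We first show that some solution never falls and, at every moment of its existence, lies outside the interior of the safe set (Theorem~\ref{obs}). The control only has to be Borel and locally bounded, and no stability is assumed. In particular, global stabilization is impossible if a fixed ball around the equilibrium is safe along some sequence of times tending to infinity.

The main part of the paper shows that this condition is exact. If the radius of a small ball tends to zero, at any rate, then a bounded $C^\infty$ feedback keeps the ball safe and brings \emph{every} solution to the upright position (Theorem~\ref{stab}). The feedback depends on time and has no memory or internal state. Thus the pendulum can be made globally asymptotically stable, in the sense of Lyapunov stability together with convergence of each solution. The theorem of \cite{P18} becomes false as soon as the domain of the Lyapunov function is allowed to shrink to the equilibrium. Corollary~\ref{iff} joins the two results into a necessary and sufficient condition.

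The proof of the obstruction uses the Wa\.zewski method \cite{W}, as in \cite{P18} and in the work on Whitney's problem of a pendulum that never falls (see \cite{S} for its history). This method was applied to a pendulum with dry friction, which is a discontinuous system, in \cite{Pdry}. The construction of the feedback uses the damping control of Jurdjevic and Quinn \cite{JQ}. We apply it not to the energy, but to a time-periodic first integral without critical points.

Section~2 contains the obstruction and Section~3 its converse. Section~4 extends the obstruction to systems with two degrees of freedom.

\section{Simple inverted pendulum}

We consider the system
\begin{equation}\label{main}
\dot q=p,\qquad \dot p=u(q,p,t)\sin q-\cos q .
\end{equation}
Here $u$ is the acceleration of the pivot. The rod is horizontal for $q=0,\pi$ and upright for $q=\pi/2$. We write $x=(q,p)$ and $\mu=(\pi/2,0)$, and put
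\[
\begin{aligned}
M&=\{0<q<\pi\},\\
E&=\{q=0,\ p\leqslant0\}\cup\{q=\pi,\ p\geqslant0\}.
\end{aligned}
\]

The function $u\colon\mathbb R^3\to\mathbb R$ is assumed to be Borel and locally bounded. It need not be periodic in $q$ or $t$. Solutions are understood in the sense of Filippov \cite{F}. That is, $x(t)$ is locally absolutely continuous and satisfies \eqref{main} almost everywhere, with $u$ replaced by a number between the essential lower and upper limits of $u(\cdot,t)$ at $x(t)$. For continuous $u$ these are the classical solutions. Every solution is continued to the right as far as possible.

As above, $x$ is safe at time $t$ if every solution starting at $x$ at time $t$ is defined for all later times and remains in $M$. Let $B(t)$ be the interior of the set of such states, and let
\[
R(t)=\operatorname{dist}\bigl(\mu,\ \mathbb R^2\setminus B(t)\bigr).
\]
Fix $t_0$. Denote by $\Sigma$ the set of states from which, at time $t_0$, there starts a solution with
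\begin{equation}\label{edge}
x(t)\in M\setminus B(t)\quad\text{on its interval of existence}.
\end{equation}
Such a solution never falls and satisfies $|x(t)-\mu|\geqslant R(t)$. Below, all paths lie in $M$, apart from endpoints in $E$.

\begin{theorem}\label{obs}
Let $u$ be Borel and locally bounded. Then $\Sigma$ is closed in $M$ and meets
\begin{enumerate}
\item[(a)] every path joining the two components of $E$;
\item[(b)] every path joining a point of $B(t_0)$ to $E$.
\end{enumerate}
In particular, a solution satisfying \eqref{edge} always exists.
\end{theorem}

\begin{proof}
Let $u_j$ be obtained by mollifying $u$ in $x$ with radius $1/j$ and multiplying by a smooth cutoff in $x$, with compact support, equal to $1$ for $|x|\leqslant j$. On bounded time intervals, $u_j$ is bounded and Lipschitz in $x$. So system \eqref{main} with control $u_j$, which we call the $j$-th system, has unique global solutions depending continuously on the initial state. We use two facts.

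(F1) \emph{A solution that is in $E$ at some moment is outside $\overline M$ immediately afterwards.} For $p\ne0$ this follows from $\dot q=p$. For $p=0$ it follows from local boundedness of the control, which gives $\dot p\leqslant-1/2$ near $(0,0)$ and $\dot p\geqslant1/2$ near $(\pi,0)$, locally in time. This applies to the original system and to the $j$-th one. Note also that a solution starting in $M$ can first reach $\partial M$ only at a point of $E$.

(F2) \emph{Let $x_j(t)$ be solutions of the original system, or of the $j$-th systems, starting at time $t_0$ in a compact set. Then a subsequence converges to a solution $x(t)$ of the original system, uniformly on compact subintervals of the interval of existence of $x$.} This is the standard compactness theorem for differential inclusions \cite[\S\S7--8]{F}. It follows from the Arzel\`a--Ascoli theorem and a diagonal argument, because a weak limit of the control values stays between the essential limits of $u$.

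For $x\in M\cup E$, let $\tau_j(x)\in[t_0,\infty]$ be the first time at which the solution of the $j$-th system starting at $x$ belongs to $E$. This function is lower semicontinuous, since $E$ is closed. It is upper semicontinuous by (F1): if a solution leaves $\overline M$ just after a given time, then so do the nearby solutions. Thus $\tau_j$ is continuous.

Let $\gamma$ be a path as in (a) or (b), and fix $T>t_0$. We claim that, for large $j$, we have $\tau_j>T$ somewhere on $\gamma$. In case (a), if this failed, the point of first arrival in $E$ would define a continuous map from $\gamma$ to $E$ whose image meets both components. This is impossible. In case (b), every solution from the safe endpoint is defined on $[t_0,T]$ and stays in $M$. By (F2), so does the solution of the $j$-th system from this endpoint for all large $j$.

At an endpoint in $E$ we have $\tau_j=t_0$. Hence $\tau_j=T$ at some point of $\gamma$. Apply (F2) to the solutions starting at these points. We obtain a solution $x^T$ of the original system that starts on $\gamma$ and lies in $\overline M$ at all times $t\leqslant T$ at which it is defined. Either $x^T(T)\in\partial M$, or $x^T$ is not defined at time $T$. In both cases none of the states $x^T(t)$, $t<T$, is safe at the corresponding time. Therefore
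\[
x^T(t)\in\overline M\setminus B(t)
\]
for all $t<T$ in the interval of existence.

Now let $T\to\infty$ and apply (F2) again. The sets $\overline M\setminus B(t)$ are closed, so the limit solution belongs to them on its whole interval of existence. It starts on $\gamma$, and by (F1) it never meets $\partial M$. Hence it satisfies \eqref{edge}. The same passage to the limit shows that $\Sigma$ is closed in $M$.
\end{proof}

Theorem~\ref{obs} contains Theorem 2.1 of \cite{P18}. Indeed, let $V$ be a time-independent Lyapunov function for an equilibrium in $M$, and let $K\subset M$ be a small closed ball around the equilibrium. The open set $\{x\in K\colon V(x)<\min_{\partial K}V\}$ is positively invariant, so it lies in $B(t)$ for all $t$. As in \cite{P18}, the solution we obtain never touches the horizontal plane, so it persists under any law of impact with this plane.

The theorem also applies when no fixed neighborhood is safe at all times. For example, let $u=U(q,p,\Theta_t\omega)$ be bounded, where $\Theta_t$ is an ergodic flow on a probability space. Suppose that a fixed ball around $\mu$ is safe at time $0$ for all $\omega$ in an event $A$ of positive probability. Then it is safe at time $t$ whenever $\Theta_t\omega\in A$. By the ergodic theorem, for almost every $\omega$ the solution \eqref{edge} is outside the open ball for a set of times of positive lower density.

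\section{A globally stabilizing control}

A control that increases the energy cannot move the pendulum from its hanging equilibrium. We avoid such exceptional solutions by increasing a different quantity. We do this first for a harmonic oscillator in the open unit disc $D$ of the $(X,Y)$-plane. In this section the time variable is $s$, primes on functions of $s$ denote $d/ds$, and subscripts denote partial derivatives. We put
\[
\varrho^2=X^2+Y^2,\quad d=1-\varrho^2,\quad \beta(X)=\cos^2\pi X .
\]

\begin{lemma}\label{disc}
There is a function $v\in C^\infty(D\times\mathbb R)$, $2\pi$-periodic in $s$, with the following properties.
\begin{enumerate}
\item[(i)] $|v|\leqslant4$ and $|Yv|\leqslant4d$.
\item[(ii)] For $|X|\leqslant2/3$ we have $v=\beta(X)v_0$, where $v_0$ is smooth and bounded.
\item[(iii)] Every solution in $D$ of
\begin{equation}\label{osc}
X'=Y,\qquad Y'=-X+v(X,Y,s)
\end{equation}
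exists for all $s$ and tends to $(1,0)$ as $s\to+\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define real functions $L$ and $N$ by
\[
L+iN=(X-iY)e^{i\vartheta},\qquad \vartheta=-\log d-s .
\]
They are first integrals of \eqref{osc} with $v=0$, and $L^2+N^2=\varrho^2$. For each $s$ the map $(X,Y)\mapsto(L,N)$ is a diffeomorphism of $D$, so $(L_X,L_Y)\ne(0,0)$. Differentiation gives
\begin{equation}\label{LY}
d\,L_Y=d\sin\vartheta-2YN,\qquad |d\,L_Y|\leqslant d+2\varrho^2\leqslant2 .
\end{equation}
Since $\varrho^2\sin\vartheta=YL+XN$, for $\varrho>0$ we also have
\begin{equation}\label{LY2}
L_Y=\frac{YL}{\varrho^2}+N\Bigl(\frac X{\varrho^2}-\frac{2Y}d\Bigr).
\end{equation}

In $D\times(\mathbb R/2\pi\mathbb Z)$ consider the closed set
\[
Z=\{X\geqslant3/4,\ \ Xd=2Y\varrho^2,\ \ L\geqslant d\}.
\]
On $Z$ we have $0<Y\leqslant d/(2X)<d$, and \eqref{LY2} gives $L_Y=YL/\varrho^2>0$. So $Z$ lies in the open set
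\[
O=\{X>2/3,\ \ |Y|<d,\ \ L>0,\ \ L_Y>0\}.
\]
Choose a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $Z$ and supported in $O$. Put
\[
v=\beta(X)\,d^2L_Y+2\chi .
\]
The first term is at most $2d$ in absolute value. This and the definition of $O$ give (i) and (ii). Along solutions $d'=-2Yv$, so $|d'|\leqslant8d$, and solutions remain in $D$ for all $s$. Moreover,
\begin{equation}\label{Lp}
L'=L_Yv=\beta(X)(d\,L_Y)^2+2\chi L_Y\geqslant0 .
\end{equation}
Fix a solution. Along it $L$ increases to a limit $L_\infty\in(-1,1]$. We prove convergence in three steps.

\emph{Step 1: $d\to0$.} Otherwise the solution has a limit point in $D\times(\mathbb R/2\pi\mathbb Z)$. On the solution through this point, $L$ is constant. By \eqref{Lp}, $\beta L_Y=0$ and $\chi=0$ along it, so it is a free oscillation. For a free oscillation $\beta(X)$ vanishes only at isolated moments, hence $L_Y\equiv0$ along it. Differentiating the identity $L_s+YL_X-XL_Y=0$ in $Y$, we find that $(L_Y)'=-L_X$ along free oscillations. Thus $L_X\equiv0$ as well, a contradiction.

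For large $s$ we may therefore write $X-iY=\varrho e^{i\varphi}$ with a continuous real angle $\varphi$. It satisfies
\begin{equation}\label{phi}
\varphi'=1-vX/\varrho^2 .
\end{equation}

\emph{Step 2: $L_\infty>0$.} Suppose that $L_\infty\leqslant0$. Then $\chi=0$ along the solution, so $v\to0$ and $\varphi'\to1$. Also $N^2\to1-L_\infty^2>0$. By \eqref{LY} and \eqref{Lp},
\[
L'=4(1-L_\infty^2)\,\beta(\cos\varphi)\sin^2\varphi+o(1).
\]
Hence each sufficiently late revolution increases $L$ by at least a fixed positive amount. This contradicts $|L|<1$.

\emph{Step 3: the rotation stops.} By Steps 1 and 2, $L\geqslant d$ for large $s$. Put
\[
\sigma=\varphi+\arctan\frac d{2\varrho^2}.
\]
If $s$ is large and $\sigma\in2\pi\mathbb Z$, then the solution is in $Z$, and $X=1+o(1)$, $v=2+o(1)$. Since $|d'|\leqslant8d$, equation \eqref{phi} gives $\sigma'=-1+o(1)$ at such moments. So $\sigma$ eventually cannot cross $2\pi\mathbb Z$ upwards, and $\varphi$ is bounded above.

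Fix a small $\eta>0$. For large $s$ we have $\chi=0$ whenever $\operatorname{dist}(\varphi,2\pi\mathbb Z)\geqslant\eta$, because $X>2/3$ and $|Y|<d$ on $O$. At such moments $\varphi'\geqslant1/2$. Thus, from some time on, $\varphi$ can pass through each interval $[2\pi k+\eta,\,2\pi(k+1)-\eta]$ only upwards, and it does so in finite time. Being bounded above, it eventually stays within $\eta$ of $2\pi\mathbb Z$. As $\eta$ is arbitrary and $\varrho\to1$, we get $(X,Y)\to(1,0)$.
\end{proof}

We now place this disc in the phase cylinder of the pendulum. A small gap is left around the upright position, and it closes slowly with time.

\begin{theorem}\label{stab}
There is $r_0>0$ with the following property. For every function $r\colon[0,\infty)\to(0,r_0]$ with $r(t)\to0$, there is a bounded control $u\in C^\infty(\mathbb R^3)$, $2\pi$-periodic in $q$, such that:
\begin{enumerate}
\item[(a)] $\mu$ is an equilibrium of \eqref{main}, Lyapunov stable for every initial time;
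\item[(b)] every solution, with any initial state and initial time, exists for all $t$ and satisfies $q\to\pi/2\pmod{2\pi}$ and $p\to0$ as $t\to+\infty$;
\item[(c)] for each $t\geqslant0$ the ball $|x-\mu|\leqslant r(t)$ is safe at time $t$, and in this ball $\dot V\leqslant-cV$. Here $V$ is a positive definite quadratic form in $x-\mu$, and neither $V$ nor $c>0$ depends on $t$ or $r$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: coordinates.} Put
\[
q=\pi\alpha-\pi/2,\qquad s=\sqrt{2/\pi}\;t,\qquad y=\alpha' .
\]
We regard $\alpha\in[-1,1]$ as a point of the circle $\mathbb R/2\mathbb Z$. The upright position is $\alpha=\pm1$, and the horizontal positions are $\alpha=\pm1/2$. System \eqref{main} becomes $\alpha''=F$, where
\begin{equation}\label{uF}
2F=-\sin\pi\alpha-u\cos\pi\alpha .
\end{equation}
We shall construct $F$ and recover $u$ from this relation.

Let $\bar r(s)$ be four times the supremum of $r$ over all $t\geqslant0$ with $\sqrt{2/\pi}\,t\geqslant s$. Define
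\[
\varepsilon(s)=\frac1{10}\int_{\mathbb R}\frac{\bar r(\lambda)\,d\lambda}{\cosh\bigl((s-\lambda)/10\bigr)} .
\]
This function is smooth, positive and non-increasing, and it tends to $0$ as $s\to+\infty$. It satisfies
\begin{equation}\label{eps}
\bar r\leqslant\varepsilon\leqslant4\pi r_0,\qquad |\varepsilon'|\leqslant\varepsilon/10,\qquad|\varepsilon''|\leqslant\varepsilon .
\end{equation}
The constants in the $O$-terms of Steps 1--3 are absolute, and $r_0$ is taken small in terms of them. In particular, $\varepsilon\leqslant1/4$.

Fix a smooth non-decreasing function $S$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Fix also a smooth odd non-decreasing function $\psi(\alpha)$ equal to $0$ for $|\alpha|\leqslant2/3$ and to $1$ for $\alpha\geqslant3/4$. Put
\[
\begin{aligned}
\theta&=S\bigl((1-|\alpha|)/\varepsilon\bigr),\qquad \zeta=1-S(|y|/4),\\
X&=\alpha+\varepsilon\psi,\qquad n=1+\varepsilon\zeta\psi_\alpha,\\
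Y&=ny+\varepsilon'\zeta\theta\psi,\\
W&=\tfrac12\bigl[1+\theta\,(X^2-1)+(1-\theta)(1-|\alpha|)^2\bigr].
\end{aligned}
\]
The functions $n$, $Y$, $W$ are smooth on the cylinder times $\mathbb R$, since $\theta$ and $\psi_\alpha$ vanish near $\alpha=\pm1$.

For $|\alpha|<1-\varepsilon$ we have $|X|<1$, $\theta=1$ and $W=X^2/2$. On the remaining arc, $1\leqslant|X|\leqslant1+\varepsilon$ and $1/2\leqslant W\leqslant1/2+O(\varepsilon)$. Using \eqref{eps}, $\theta_\alpha=O(1/\varepsilon)$ and $\theta_s=O(|\varepsilon'|/\varepsilon)$, we obtain
\begin{equation}\label{est}
\begin{aligned}
&Y-y=O(\varepsilon),\qquad Y_y=1+O(\varepsilon),\\
&yY_\alpha=O(1),\qquad Y_s=O(1),\\
&W-\alpha^2/2=O(\varepsilon),\\
&W_\alpha=O(1),\qquad W_s=O(|\varepsilon'|).
\end{aligned}
\end{equation}
Here we also used that $Y=y$ for $|y|\geqslant4$.

Let $\mathcal D$ be the open set of points $(\alpha,y,s)$ at which $d=1-X^2-Y^2>0$. On $\mathcal D$ we have $|y|<2$ and $\theta=\zeta=1$. Consequently, on $\mathcal D$,
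\begin{equation}\label{onD}
X'=Y,\qquad W_\alpha/n=X,
\end{equation}
where $X'$ is the derivative along any motion with $\alpha'=y$.

\emph{Step 2: the control.} Let $\kappa=S(e^{9s}d)$ on $\mathcal D$ and $\kappa=0$ elsewhere. This function is smooth and is supported in the closed set
\[
\mathcal I=\{d\geqslant e^{-9s}/2\}\subset\mathcal D .
\]
With $v$ from Lemma~\ref{disc}, put
\[
\begin{aligned}
G&=-W_\alpha/n-(1-\kappa)\beta(\alpha)\tanh Y+\kappa\,v(X,Y,s),\\
F&=(G-yY_\alpha-Y_s)/Y_y .
\end{aligned}
\]
Then $Y'=G$ along the solutions of $\alpha''=F$. By \eqref{est}, $F$ is smooth and bounded, so all solutions exist for all $s$.

We check that the control defined by \eqref{uF} is smooth and bounded. For $|\alpha|\geqslant2/3$ this is clear, since $|\cos\pi\alpha|\geqslant1/2$. For $|\alpha|\leqslant2/3$ we have $X=\alpha$ and $Y=y$. By Lemma~\ref{disc}(ii), $F=-\alpha+\beta(\alpha)F_1$ there, with $F_1$ smooth and bounded. Hence
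\[
u=\frac{2\alpha-\sin\pi\alpha}{\cos\pi\alpha}-2F_1\cos\pi\alpha .
\]
The fraction extends smoothly to $\alpha=\pm1/2$, where its numerator vanishes.

\emph{Step 3: proof of (a) and (c).} Let $\xi=\alpha-1\pmod 2$ be the local coordinate near the upright position. For $|\xi|\leqslant\varepsilon/2$ we have $\theta=\kappa=0$, $n=1$, $Y=y$ and $W=(1+\xi^2)/2$. In this region the equation is autonomous:
\[
\xi'=y,\qquad y'=-\xi-\cos^2(\pi\xi)\tanh y .
\]
For $V=\xi^2+\xi y+y^2$ we find $V'=-V+O(V^2)$.

The set $\{V\leqslant\varepsilon^2/8\}$ lies in this region, because $V\geqslant3\xi^2/4$. On this set $V'\leqslant-V/2$ if $r_0$ is small. By \eqref{eps}, $V/\varepsilon^2$ is then non-increasing there. So a solution that starts in this set remains in it, never becomes horizontal, and has $V$ decreasing exponentially. This proves (a).

The set contains the disc $\xi^2+y^2\leqslant\varepsilon^2/16$, because $V\leqslant\frac32(\xi^2+y^2)$. Finally, $q-\pi/2=\pi\xi$, $p=\sqrt{2\pi}\,y$ and $\varepsilon\geqslant4r$, so this disc contains the ball in (c).

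\emph{Step 4: proof of (b).} Suppose first that a solution belongs to $\mathcal I$ at some time $s_1$. As long as it is in $\mathcal D$, \eqref{onD} and Lemma~\ref{disc}(i) give
\[
d'=-2\kappa Yv+2(1-\kappa)\beta(\alpha)Y\tanh Y\geqslant-8d .
\]
It therefore stays in $\mathcal D$, and $e^{9s}d\geqslant e^{s-s_1}/2$ for $s\geqslant s_1$. Eventually $\kappa=1$, and from then on $(X,Y)$ solves \eqref{osc}. By Lemma~\ref{disc}, $(X,Y)\to(1,0)$. Since $\varepsilon\to0$, we get $(\alpha,y)\to(1,0)$.

Now suppose that a solution never belongs to $\mathcal I$. Then $\kappa=0$ along it. The function $H=Y^2/2+W$ satisfies
\[
\begin{aligned}
H'&=-\beta(\alpha)Y\tanh Y-W_\alpha(Y/n-y)+W_s\\
&=-\beta(\alpha)Y\tanh Y+O(|\varepsilon'|).
\end{aligned}
\]
Outside $\mathcal I$ we have $2H\geqslant1-e^{-9s}/2$, and $|\varepsilon'|$ is integrable. Hence $H$ tends to a finite limit $H_\infty\geqslant1/2$, the velocity $y$ is bounded, and
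\[
\int^\infty\beta(\alpha)Y\tanh Y\,ds<\infty .
\]
The integrand is non-negative and has a bounded derivative, so it tends to zero. By \eqref{est}, every limit point $(\alpha,y)$ of the solution on the cylinder satisfies
\[
y\cos\pi\alpha=0,\qquad\alpha^2+y^2=2H_\infty\geqslant1 .
\]
There are finitely many such points, and the limit set is connected. Thus the solution converges to one of them. Since $\alpha'=y$, the limit has $y=0$, and then $|\alpha|=1$. This is the upright state.
\end{proof}

Together, the two theorems give the threshold.

\begin{corollary}\label{iff}
For a function $r\colon[0,\infty)\to(0,r_0]$ the following are equivalent.
\begin{enumerate}
\item[(i)] $r(t)\to0$ as $t\to\infty$.
\item[(ii)] There is a bounded smooth control, $2\pi$-periodic in $q$, with $R(t)\geqslant r(t)$ for $t\geqslant0$, for which $\mu$ is Lyapunov stable and attracts every solution on the phase cylinder.
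\item[(iii)] There is a locally bounded Borel control with $R(t)\geqslant r(t)$ for $t\geqslant0$, for which every solution that starts at $t=0$ and remains in $M$ exists for all $t\geqslant0$ and tends to $\mu$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{stab} shows that (i) implies (ii), and (ii) clearly implies (iii). If (iii) holds, the solution given by Theorem~\ref{obs} with $t_0=0$ satisfies $r(t)\leqslant|x(t)-\mu|\to0$.
\end{proof}

\section{Systems with two degrees of freedom}

Theorem~\ref{obs} extends to the other two systems treated in \cite{P18}. The first is the spherical pendulum
\begin{equation}\label{sphere}
\ddot q=a-\langle a,q\rangle q-|\dot q|^2q,\qquad a=-(u_1,u_2,1).
\end{equation}
Here $q\in\mathbb S^2\subset\mathbb R^3$, and $(u_1,u_2)$ is the acceleration of the pivot. The second is the pendulum on a cart of mass $m>0$, with cart position $b$ and horizontal force $u$:
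\begin{equation}\label{cart}
\begin{aligned}
&(1+m)\ddot b-\ddot q\sin q-\dot q^2\cos q=u,\\
&\ddot q-\ddot b\sin q+\cos q=0 .
\end{aligned}
\end{equation}

We also allow the controller to have an internal state $z\in\mathbb R^l$, $l\geqslant0$, with $\dot z=g$. The controls and $g$ are locally bounded Borel functions of time and of the full state, which has dimension $l+4$. Solutions are again understood in the sense of Filippov.

Put $h=q_3$ for \eqref{sphere} and $h=q(\pi-q)$ for \eqref{cart}. Let
\[
M=\{h>0\},\qquad E=\{h=0,\ \dot h\leqslant0\},
\]
and define $B(t)$ and $\Sigma$ as in Section~2.

\begin{theorem}\label{two}
For systems \eqref{sphere} and \eqref{cart} under these assumptions, $\Sigma$ is closed in $M$ and has the following properties.
\begin{enumerate}
\item[(a)] It contains a state with $\dot q=0$ and with any prescribed values of the variables other than $q$ and $\dot q$.
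\item[(b)] It meets every path joining $B(t_0)$ to $E$.
\item[(c)] If $B(t_0)\ne\varnothing$, then $\Sigma$ separates $M$ and has positive $(l+3)$-dimensional Hausdorff measure.
\end{enumerate}
\end{theorem}

\begin{proof}
At points with $h=\dot h=0$ we have $\ddot h=-1$ for \eqref{sphere} and $\ddot h=-\pi$ for \eqref{cart}, for all values of the controls. By local boundedness, $\ddot h\leqslant-1/2$ near such points, locally in time. So (F1) holds.

Mollify and cut off the controls and $g$ as before, using a partition of unity on the sphere. The approximating systems have global solutions, because the derivative of the mechanical energy is at most linear in the velocities on bounded time intervals. Both systems are affine in the controls, so (F2) holds. The proof of Theorem~\ref{obs} now gives (b) and the closedness of $\Sigma$ without change.

For (a), replace $\gamma$ by the set of states with $h\geqslant0$, $\dot q=0$ and the prescribed values of the other variables. It is a closed ball of dimension one or two, and its boundary lies in $E$. If $\tau_j$ were finite on the whole ball, the position of the rod at time $\tau_j$ would retract the ball onto its boundary. So $\tau_j$ takes the values $t_0$ and $\infty$, and hence every intermediate value. The rest of the argument is unchanged.

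For (c), use coordinates in which $M$ is convex. For \eqref{sphere}, stereographic coordinates and their velocities will do. Take a point of $E$ with $\dot h<0$. It has a convex neighborhood $Q$ such that all solutions starting in $Q\cap M$ at time $t_0$ leave $M$. Thus $\Sigma$ is disjoint from $Q$ and from $B(t_0)$. By (b), it meets every path in $M$ from $B(t_0)$ to $Q\cap M$, so it separates $M$. Apply this to parallel segments joining two small balls, one in each of these sets. The projection of $\Sigma$ along the segments contains an open subset of a hyperplane, which proves the assertion on the measure.
\end{proof}

In particular, if an equilibrium in $M$ of either system attracts all solutions, then the radius of the largest safe ball around it tends to zero.

\section{Conclusion and discussion}

For the simple pendulum, the price of global stabilization is that the safe ball must shrink to the equilibrium. Corollary~\ref{iff} shows that no particular rate of shrinking is required. It also shows that the threshold is the same for bounded smooth controls and for discontinuous ones with Filippov solutions.

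The convergence in Theorem~\ref{stab} is not uniform on compact sets of initial states, and it cannot be. For any bounded Borel control, take $\gamma=\{0\leqslant q\leqslant\pi,\ p=0\}$ in the proof of Theorem~\ref{obs}. The solution $x^T$ is released from rest and first becomes horizontal at the prescribed time $T$. Our notion of stability is therefore weaker than the uniform one in \cite{BPM}. It is also weaker than the non-uniform in time stability of \cite{KT}, which requires uniformity on bounded sets of initial states.

Theorem~\ref{stab} concerns the pendulum without a floor, since solutions may pass below the horizontal before they converge. The control is bounded, but its derivatives are not all bounded uniformly in time. We do not know whether it can be chosen arbitrarily small, or whether the converse holds for the full state of systems \eqref{sphere} and \eqref{cart}.

\end{document}
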